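# A Full-Rank Jacobian Can Leave exp(Θ(L²)) Solutions in an L-Class Model for Three Tests without a Gold Standard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability of a latent class model is commonly checked through the rank of its Jacobian matrix. We ask how many parameter values, counted up to label switching, can pass this check and give the same distribution. For $L$ classes and a fixed number $K\ge3$ of conditionally independent categorical tests, with the numbers of categories unrestricted, the maximum is $\exp(\Theta(L^2))$. The lower bound uses specially constructed distributions of three tests, two with fewer than $L$ categories and one with 20. For these distributions $L$ is the smallest possible number of classes, the solutions are finite in number, and every solution has positive parameters and a full-rank Jacobian. The same occurs for two tests applied in 20 populations.

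## 1 Introduction

When no gold standard is available, the prevalence of a condition and the error rates of the tests for it are often estimated from a latent class model. Such estimates are meaningful only if the joint distribution of the tests determines the parameters. Wang and Zhou [1] give two kinds of conditions for this: a Jacobian rank condition for local identifiability, and Kruskal rank conditions for global identifiability. They caution that a full-rank Jacobian does not give global identifiability, and illustrate the point with a two-to-one map of the punctured disc.

Their illustration is not a mixture model, and it leaves open how much global information the Jacobian condition carries. We answer this question up to a constant factor in the exponent.

### 1.1 Label Switching and Multiple Global Maxima

Relabeling the $L$ classes turns one fitted model into $L!$ equivalent ones. This is harmless, and we always count solutions up to relabeling. Further solutions are a real problem, because they attach different error rates to the same distribution, and no sample can distinguish them.

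Call a solution *regular* if the Jacobian has full column rank there. Let $N_K(L)$ be the largest number of regular $L$-class solutions of any distribution of $K$ categorical tests, over all numbers of categories. We prove that for every $K\ge3$, as $L\to\infty$,

$$
\exp\{(2.3\times10^{-5}-o(1))L^2\}\ \le\ N_K(L)\ \le\ (2L)^L\min(K,2L)^{2L^2}. \tag{1}
$$

Thus $\log N_K(L)=\Theta(L^2)$ for fixed $K$. The upper bound adds a global conclusion to the Jacobian condition of [1, Theorem 1]. The lower bound, which is the main result, shows that the order $L^2$ in that conclusion cannot be improved.

### 1.2 Previous Results

The Jacobian criterion goes back to McHugh [2] and Goodman [3]. Versions with covariates are studied in [1, 4, 5]. Global results mostly rest on Kruskal's theorem [6], applied to latent structure models in [7] and generalized in [8]. They certify uniqueness and do not count solutions when uniqueness fails.

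Counts have been studied for complex tensors. A general tensor of format $(m+1)\times(m+1)\times L$, with $L=m^2+1$, has $\binom{D}{L}$ decompositions of length $L$, where $D=\binom{2m}{m}$; see [9] and [10, Theorem 2.1]. This number is $\exp(\Theta(L^{3/2}))$, the fastest growth we know of in earlier work on real or complex tensors. Hauenstein et al. [10] also obtain numerical counts for small formats. Over a finite field $\mathbb F$, Karam [11] bounds the number of rank decompositions by $|\mathbb F|^{(K-1)L^2}$. Our upper bound is an analogue of his, and follows from Bézout's theorem and [8].

The lower bound borrows three ideas. Adjoining slices to a tensor, and removing them by substitution, is a classical technique [12, 15]. It has been used to encode polynomial systems through matrix completion [13, 14]. Vakil [16] proved that every Schubert problem on a Grassmannian can have all its solutions real. Large Littlewood–Richardson coefficients can be found by comparing dimensions, as in [17].

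The encodings in [13, 14] spend at least one rank-one term on each scalar unknown. The new step here encodes order $n^2$ unknowns with order $n$ terms, while preserving both the exact number of solutions and their regularity.

### 1.3 Outline

Section 2 describes the model. Section 3 proves the upper bound. Section 4 constructs the examples, first without covariates and then with a covariate. Section 5 discusses what remains open.

## 2 Description of the Model

Tests $T_1,\dots,T_K$ have $J_1,\dots,J_K\ge2$ categories and are independent given a latent class $d\in\{1,\dots,L\}$. Class $d$ has prevalence $\pi_d$, and $g_{kd}\in\mathbb R^{J_k}$ is the distribution of $T_k$ in that class. The joint distribution is the tensor

$$
p=F(\theta)=\sum_{d=1}^L\pi_d\,g_{1d}\otimes\cdots\otimes g_{Kd}. \tag{2}
$$

A *solution* for $p$ is a parameter $\theta$ satisfying (2), taken up to relabeling. A *term* is a tensor product of vectors, and a *decomposition* of a tensor is an unordered list of terms with that sum.

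## 3 Local Identifiability

### 3.1 Definition

A solution is *regular* if the Jacobian of $F$ in its $L-1+L\sum_k(J_k-1)$ free parameters has full column rank.

The tangent space at a nonzero term $v_1\otimes\cdots\otimes v_K$ is

$$
\sum_{k=1}^K v_1\otimes\cdots\otimes\mathbb R^{J_k}\otimes\cdots\otimes v_K ,
$$

and has dimension $1+\sum_k(J_k-1)$. A decomposition is *regular* if its terms are nonzero and the sum of their tangent spaces is direct.

The two definitions agree. If some $\pi_d=0$, both fail. Otherwise the tangent spaces are jointly spanned by the columns of the Jacobian and by $p$. The entries of each column sum to zero, so $p$ is outside their span. Comparing dimensions gives the equivalence.

### 3.2 The Number of Regular Solutions

**Theorem 1.** For all $K\ge3$ and $L\ge1$,
$$N_K(L)\le(2L)^L\min(K,2L)^{2L^2}.$$

The proof uses a result of Lovitz and Petrov. A multiset of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only in zero.

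**Lemma 1** ([8, Corollary 10]). If $m\ge2$ nonzero terms form a connected multiset, and their $k$th factors span a space of dimension $n_k$, then $\sum_k(n_k-1)\le m-2$.

**Proof of Theorem 1.** First consider regular decompositions of a tensor $q$ into $m$ nonnegative terms. Deleting the $k$th factor from these terms leaves linearly independent tensors, since a relation among them would give a relation among the tangent spaces. The $k$th factors therefore span the column space $E_k$ of the $k$th flattening of $q$. This space depends only on $q$.

Absorb each weight into the first factor, and normalize the other factors to have sum one. The decompositions then solve a polynomial system in
$$\nu=m\Big(1+\sum_k(\dim E_k-1)\Big)$$
unknowns, of degree at most $\delta=\min\{K,\ 1+\sum_k(\dim E_k-1)\}$. Its differential is injective at each regular decomposition. Bézout's theorem, applied to $\nu$ generic linear combinations of the equations, shows that there are at most $\delta^\nu$ of them.

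Now fix one regular solution for $p$, with terms $\tau_1,\dots,\tau_L$. Let $\tau'_1,\dots,\tau'_L$ be the terms of any regular solution. Split the multiset $\{\tau_d\}\cup\{-\tau'_d\}$ into connected components. Their spans are independent, so each component sums to zero, and by positivity it contains terms of both kinds.

This gives a partition of $\{1,\dots,L\}$ into sets $G$, and a regular decomposition of each $q_G=\sum_{d\in G}\tau_d$ into $m_G\ge1$ of the terms $\tau'_d$. By Lemma 1, $q_G$ satisfies $\sum_k(\dim E_k-1)\le2L-2$. It therefore has at most $\min(K,2L)^{2Lm_G}$ such decompositions.

There are at most $L^L$ partitions, and at most $2^L$ choices of the numbers $m_G$, whose sum is $L$. Multiplying these bounds proves the theorem. $\square$

## 4 Failure of Global Identifiability

### 4.1 Definition

The model is globally identifiable at $p$ if $p$ has exactly one solution. Our examples have $S_n$ solutions, where $S_n$ is the number of $2n$-dimensional subspaces of $\mathbb C^{5n}$ that meet each of six general $3n$-dimensional subspaces in dimension at least $n$. For instance, $S_1=5$.

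To count decompositions and prove their regularity at the same time, we work over two rings. Throughout this section, **$R$ denotes either $\mathbb C$ or $\mathbb R[\varepsilon]/(\varepsilon^2)$**. Real spaces and linear maps are extended to $R$ without change of notation. A vector over $R$ is *unimodular* if one of its coordinates is a unit. A square matrix over the second ring is invertible exactly when it is invertible at $\varepsilon=0$.

Let $\Omega$ be a real three-way tensor and $\mathcal M$ a real linear space of tensors. Let $\mathcal D_1,\dots,\mathcal D_N$, with $N\ge1$, be distinct unordered lists of $r$ nonzero real terms. We call them **complete for $(\Omega,\mathcal M)$** if, for both rings $R$, they are exactly the lists of $r$ terms over $R$ whose sum lies in $\Omega+\mathcal M$. Zero terms are allowed in the competing lists.

Suppose this holds with $\mathcal M=0$. Then $\Omega$ has rank $r$ and exactly $N$ decompositions of that length, over both $\mathbb R$ and $\mathbb C$. Each is regular. Indeed, if tangent vectors $\dot\tau_d$ at its terms $\tau_d$ sum to zero, then the $\tau_d+\varepsilon\dot\tau_d$ are terms with sum $\Omega$. Completeness makes them real, so every $\dot\tau_d=0$.

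Finally, a family of real rank-one matrices $M_l$ is **rigid** if it is linearly independent and, over both rings,

$$
\text{all }2\times2\text{ minors of }\sum_l\xi_lM_l\text{ vanish}\quad\Longrightarrow\quad\xi_l\xi_{l'}=0\ \text{ for all }l\ne l'.
$$

Rigidity is unaffected by changing bases or enlarging the ambient spaces. A family $\{a_l\otimes c_l\}$ is rigid whenever the $a_l$ are independent and the $c_l$ are pairwise nonparallel. To see this, take a basis containing the $a_l$, so that the rows of the combination are $\xi_lc_l$.

### 4.2 Models without Covariates

**Theorem 2.** Let $L\ge167$ and $n=\lfloor L/167\rfloor$. There is a distribution $p$ of three tests, with $J_1,J_2<L$ and $J_3=20$, such that:

(i) no model with fewer than $L$ classes gives $p$;

(ii) $p$ has exactly $S_n$ solutions with $L$ classes;

(iii) every solution is regular and has all its probabilities positive;

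(iv) no two solutions have the same set of prevalences.

Moreover, $\log S_n\ge(\kappa-o(1))n^2$, where
$$\kappa=\tfrac{45}{2}\log3+25\log5-24\log2-\tfrac{49}{2}\log7=0.644\ldots$$

The proof takes several lemmas. We first write the problem defining $S_n$ as a matrix equation. We then express that equation as a decomposition problem modulo a linear space, and remove the linear space by adding classes.

#### Vakil's Result

For $\dim W=2n$ and $\dim E=3n$, the condition $\dim(W\cap E)\ge n$ defines the Schubert variety of the $n\times n$ square. Its codimension is $n^2$, in a Grassmannian of dimension $6n^2$.

Vakil [16] proved that every Schubert problem on a Grassmannian has an instance with real flags whose solution set consists of distinct real points, as many as the intersection number. Each point then has multiplicity one, so the varieties are smooth and transverse there [18, §8.2]. The smooth locus of our Schubert variety is where $\dim(W\cap E)=n$. This gives the following special case.

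**Lemma 2.** There are $3n$-dimensional subspaces $E_1,\dots,E_6\subset\mathbb R^{5n}$ such that exactly $S_n$ complex $2n$-dimensional subspaces $W$ satisfy $\dim(W\cap E_h)\ge n$ for all $h$. Each such $W$ is real and has $\dim(W\cap E_h)=n$, and the six Schubert varieties meet transversally at it.

**Lemma 3.** There are real matrices $P_0$ and $Q_0$, of sizes $6n\times5n$ and $5n\times3n$, and $2n$-dimensional subspaces $V_1,\dots,V_6,U_7\subset\mathbb R^{5n}$, with the following property. Split the rows of $P$ into six blocks $P_h$ of $n$ rows. Over either ring $R$, the system

$$
PQ=0,\qquad \text{rows of }(P-P_0)_h\text{ in }V_h\ \ (h\le6),\qquad \text{columns of }Q-Q_0\text{ in }U_7 \tag{3}
$$

has the same $S_n$ solutions, all real.

**Proof.** Regard the subspaces of Lemma 2 as spaces of row vectors. Choose a real subspace $H$ complementary to all $S_n$ subspaces $W$. Let $U_7$ be its annihilator, and choose $Q_0$ so that $x\mapsto xQ_0$ is invertible on $H$. Then $Q\mapsto\{x:xQ=0\}$ identifies the allowed matrices $Q$ with the affine chart of subspaces complementary to $H$.

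Choose $V_h\subset E_h$ complementary in $E_h$ to every $W\cap E_h$. Let the rows of $(P_0)_h$ lie in $E_h$ and form a basis of $E_h/V_h$.

In a complex solution of (3), the rows of $P_h$ are $n$ independent vectors of $E_h$ killed by $Q$. So $Q$ represents one of the subspaces $W$. Conversely, each $W$ determines $Q$. It also determines $P_h$, as the unique basis of $W\cap E_h$ congruent to $(P_0)_h$ modulo $V_h$. This gives exactly $S_n$ complex solutions, all real.

Now let $(P+\varepsilon\dot P,\ Q+\varepsilon\dot Q)$ solve (3). The rows of $P_h$ lie in $W$, so they are independent modulo $H$. Hence the map $(P_h,Q)\mapsto P_hQ$ has surjective differential there. Its zero set is locally a manifold, which maps into the $h$th Schubert variety.

It follows that $\dot Q$ is tangent to all six varieties, and transversality gives $\dot Q=0$. The rows of $\dot P_h$ then lie in $V_h\cap W=0$. $\square$

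**Lemma 4.** $\log S_n\ge(\kappa-o(1))n^2$.

**Proof.** We use standard facts from [19]. Let $\mathbb V_\lambda$ be the irreducible $GL_{2n}$-module of highest weight $\lambda$, and let $\mathbb V$ have highest weight $(n^n,0^n)$. The number $S_n$ is the multiplicity of $\det^{3n}$ in $\mathbb V^{\otimes6}$.

Write $\mathbb V^{\otimes3}=\bigoplus m_\lambda\mathbb V_\lambda$, where $\lambda$ runs over partitions in the $2n\times3n$ rectangle. Since $\mathbb V^*\otimes\det^n\cong\mathbb V$, we have $S_n=\sum m_\lambda^2$. The Cauchy–Schwarz inequality gives

$$
(\dim\mathbb V)^6\le S_n\sum_\lambda(\dim\mathbb V_\lambda)^2 .
$$

By Weyl's formula, the $GL_{2m}$-module of highest weight $(c^m,0^m)$ has dimension
$$D(m,c)=\prod_{i,j=1}^m\Big(1+\frac{c}{i+j-1}\Big).$$
For $(m,c)=(2n,3n)$, its restriction to $GL_{2n}\times GL_{2n}$ is $\bigoplus_\lambda\mathbb V_\lambda\otimes\mathbb V_{\lambda^c}$. Here $\lambda^c$ is the complement of $\lambda$ in the rectangle, and $\dim\mathbb V_{\lambda^c}=\dim\mathbb V_\lambda$. Therefore
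$$S_n\ge D(n,n)^6/D(2n,3n).$$

Put $\phi(t)=\frac12t^2\log t$. By Riemann sums,

$$
\frac{\log D(an,cn)}{n^2}\to\int_0^a\!\!\int_0^a\log\Big(1+\frac{c}{x+y}\Big)dx\,dy=\phi(2a+c)-2\phi(a+c)+\phi(c)-\phi(2a)+2\phi(a).
$$

Six times the value at $(a,c)=(1,1)$, minus the value at $(2,3)$, equals $\kappa$. $\square$

#### Removing a Linear Space by Adding Classes

Let $\Omega_0\in A_0\otimes B_0\otimes C$. Take rank-one matrices $a_i\otimes c_i\in A_0\otimes C$ for $i\in\mathcal I$, and $b_j\otimes c_j\in B_0\otimes C$ for $j\in\mathcal J$. The indices $i$, $j$ and $d$ range over disjoint sets. Put

$$
\mathcal M=\sum_{i}a_i\otimes B_0\otimes c_i+\sum_jA_0\otimes b_j\otimes c_j . \tag{4}
$$

Enlarge $A_0$ to $A$ by new basis vectors $f_j$, and $B_0$ to $B$ by new basis vectors $f_i$. Define

$$
\Omega=\Omega_0+\sum_ia_i\otimes f_i\otimes c_i+\sum_jf_j\otimes b_j\otimes c_j .
$$

The substitution method gives the rank of such a tensor. With rigidity, it also gives all the shortest decompositions.

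**Lemma 5.** Assume the following.

(a) The sum (4) is direct.

(b) The lists $\mathcal D_1,\dots,\mathcal D_N$, of $r$ terms each, are complete for $(\Omega_0,\mathcal M)$.

(c) For each of these lists $\mathcal D=\{a_d\otimes b_d\otimes c_d\}$, the $a_d$ are independent, the $b_d$ are independent, and both families
$$\{a_d\otimes c_d\}\cup\{a_i\otimes c_i\},\qquad\{b_d\otimes c_d\}\cup\{b_j\otimes c_j\}$$
are rigid.

For each $\mathcal D$, let $y_i\in B_0$ and $x_j\in A_0$ be the unique vectors with

$$
\Omega_0=\sum_da_d\otimes b_d\otimes c_d+\sum_ia_i\otimes y_i\otimes c_i+\sum_jx_j\otimes b_j\otimes c_j . \tag{5}
$$

Then the $N$ lists
$$\mathcal D^*=\mathcal D\cup\{a_i\otimes(f_i+y_i)\otimes c_i\}\cup\{(f_j+x_j)\otimes b_j\otimes c_j\}$$
are complete for $(\Omega,0)$.

**Proof.** The lists $\mathcal D^*$ are distinct and have sum $\Omega$. Suppose that $\Omega=\sum_l\alpha_l\otimes\beta_l\otimes\gamma_l$ over $R$, with $r+|\mathcal I|+|\mathcal J|$ terms.

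*Step 1: substitution.* The slices of $\Omega$ at the coordinates $f_j$ are the independent matrices $b_j\otimes c_j$. So there is a set $\mathcal J'$ of $|\mathcal J|$ indices whose vectors $\alpha_l$ form a basis of a complement of $A_0$. Let $\rho:A\to A_0$ be the projection along that complement, and put $x_j=-\rho f_j$. Then

$$
\sum_{l\notin\mathcal J'}\rho\alpha_l\otimes\beta_l\otimes\gamma_l=\Omega_0-\sum_jx_j\otimes b_j\otimes c_j+\sum_ia_i\otimes f_i\otimes c_i . \tag{6}
$$

The slices of (6) at the coordinates $f_i$ are the independent matrices $a_i\otimes c_i$. So there is a set $\mathcal I'$ of $|\mathcal I|$ indices, disjoint from $\mathcal J'$, whose vectors $\beta_l$ form a basis of a complement of $B_0$. Let $\rho':B\to B_0$ be the corresponding projection, and put $y_i=-\rho'f_i$.

Applying $\rho'$ to (6) leaves $r$ terms with sum in $\Omega_0+\mathcal M$. By (b) they form one of the lists $\mathcal D$. By (a), our $x_j$ and $y_i$ are the real vectors in (5).

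*Step 2: rigidity.* The right side of (6) now equals
$$\sum_da_d\otimes b_d\otimes c_d+\sum_ia_i\otimes(f_i+y_i)\otimes c_i ,$$
and its middle factors are independent. Hence each member of the first family in (c) is a combination of the matrices $\rho\alpha_l\otimes\gamma_l$, $l\notin\mathcal J'$. Both families have $r+|\mathcal I|$ members, and the one in (c) is independent, so the matrix of coefficients is invertible.

Each $\rho\alpha_l\otimes\gamma_l$ is therefore a combination of the rigid family with a unimodular coefficient vector. Its minors vanish, so it is a unit multiple of a single member. Different indices $l$ give different members. Comparing coefficients in (6) shows that $\beta_l$ is a unit multiple of the corresponding middle factor.

Since $\beta_l\notin B_0$ for $l\in\mathcal I'$, this matches $\mathcal I'$ with $\mathcal I$. After relabeling and rescaling factors,
$$\rho\alpha_i=a_i,\qquad\beta_i=f_i+y_i,\qquad\gamma_i=c_i ,$$
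and $\beta_l\in B_0$ for $l\notin\mathcal I'\cup\mathcal J'$.

Apply $\rho'$ alone to $\Omega$ and repeat the argument with the second family in (c). This matches $\mathcal J'$ with $\mathcal J$ and gives
$$\alpha_j=f_j+x_j,\qquad\rho'\beta_j=b_j,\qquad\gamma_j=c_j ,$$
and $\alpha_l\in A_0$ for $l\notin\mathcal I'\cup\mathcal J'$. The $r$ terms outside $\mathcal I'\cup\mathcal J'$ are thus fixed by both projections, so they are the terms of $\mathcal D$.

*Step 3: the remaining factors.* By the definition of the projections,
$$\alpha_i=a_i+\sum_j\eta_{ij}\alpha_j,\qquad\beta_j=b_j+\sum_i\zeta_{ij}\beta_i$$
for some scalars $\eta_{ij},\zeta_{ij}$. Subtracting the sum of $\mathcal D^*$ from $\Omega$ leaves
$$\sum_{i,j}\alpha_j\otimes\beta_i\otimes(\eta_{ij}c_i+\zeta_{ij}c_j)=0 .$$
The matrices $\alpha_j\otimes\beta_i$ are independent. Also $c_i$ and $c_j$ are not parallel, since otherwise $a_i\otimes b_j\otimes c_i$ would lie in two summands of (4). So $\eta_{ij}=\zeta_{ij}=0$, and the list is $\mathcal D^*$. $\square$

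#### Rigid Pencils

Let $U$ have basis $u_1,\dots,u_m$. Let $U'$ be a new copy of $U$, with basis $u'_1,\dots,u'_m$, and put $U^+=U\oplus U'$. For independent vectors $y,z$ and distinct positive numbers $\lambda_1,\dots,\lambda_m$, define the *pencil*

$$
\Pi(U;y,z)=\{(u_i+u'_i)\otimes(y+\lambda_iz),\ \ (u_i-u'_i)\otimes(y-\lambda_iz)\ :\ i\le m\}.
$$

Its $2m$ members form a rigid family, by the criterion in Section 4.1. Their span is
$$\{x\otimes y+\Lambda x\otimes z:\ x\in U^+\},\qquad\text{where }\Lambda u_i=\lambda_iu'_i,\quad\Lambda u'_i=\lambda_iu_i .$$
The operator $\Lambda$ is invertible, has eigenvalues $\pm\lambda_i$, and exchanges $U$ with $U'$.

**Lemma 6.** Let $\mathcal S$ be a rigid family in $A\otimes C$, and let $U\subset A$. Let $y\in C$ be nonzero and not parallel to the second factor of any member of $\mathcal S$. If $z$ is a new basis vector, then $\mathcal S\cup\Pi(U;y,z)$ is rigid in $(A\oplus U')\otimes(C\oplus\mathbb Rz)$.

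**Proof.** A combination of the family has the form $\sigma+x\otimes y+\Lambda x\otimes z$, with $\sigma$ in the span of $\mathcal S$ and $x=x_1+x_2\in U\oplus U'$. Choose a basis of $C$ ending in $y$. With rows ordered as $A,U'$, and with $y,z$ as the last two columns, the combination is

$$
\begin{pmatrix}\bar\sigma&*&\Lambda x_2\\0&x_2&\Lambda x_1\end{pmatrix},
$$

where $\bar\sigma$ is $\sigma$ without its column $y$. Linear independence follows from the last column.

The map $\sigma\mapsto\bar\sigma$ is injective. Indeed, a real element of its kernel has the form $a\otimes y$. By rigidity it is a multiple of one member of $\mathcal S$, and by the choice of $y$ it is zero. So the coefficients of $\sigma$ are linear combinations of the entries of $\bar\sigma$.

Suppose all minors of the displayed matrix vanish. The minors through its zero block show that every entry of $\bar\sigma$ has zero product with every entry of $x_2$ and of $\Lambda x_1$. Hence every coefficient of $\sigma$ has zero product with every coordinate of $x$.

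Each minor is therefore the sum of the corresponding minors of $\sigma$ and of $x\otimes y+\Lambda x\otimes z$. The first kind vanishes on the column pair $(y,z)$, and the second vanishes on every other column pair. So both kinds vanish everywhere. Rigidity of $\mathcal S$ and of the pencil completes the proof. $\square$

#### The Construction

Fix $r\ge5n$. Regard $\mathbb R^{5n}$ as the first $5n$ coordinates of $\mathbb R^r$, and pad the matrices of Lemma 3 with zeros accordingly. Put

$$
\bar A=A_c\oplus A_p=\mathbb R^r\oplus\mathbb R^{6n},\qquad\bar B=B_c\oplus B_q=\mathbb R^r\oplus\mathbb R^{3n},\qquad\bar C=\mathbb Rw_1\oplus\mathbb Rw_2 .
$$

For matrices $P$ and $Q$ of sizes $6n\times r$ and $r\times3n$, let $\mathcal D(P,Q)$ consist of the terms

$$
(e_d,\,Pe_d)\otimes(e_d,\,Q^{\mathsf T}e_d)\otimes(w_1+d\,w_2),\qquad d=1,\dots,r.
$$

With $\Delta=\operatorname{diag}(1,\dots,r)$, their sum is

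$$
\begin{pmatrix}I&Q\\P&PQ\end{pmatrix}\otimes w_1+\begin{pmatrix}\Delta&\Delta Q\\P\Delta&P\Delta Q\end{pmatrix}\otimes w_2 .
$$

Define

$$
\Omega_0=\begin{pmatrix}I&Q_0\\P_0&0\end{pmatrix}\otimes w_1+\begin{pmatrix}\Delta&0\\0&0\end{pmatrix}\otimes w_2,\qquad\mathcal H=\bigoplus_{h=1}^9U_h\otimes V_h\otimes z_h ,
$$

with the following nine blocks.

| $h$ | $U_h$ | $V_h$ | $z_h$ | Type |
|---|---|---|---|---|
| $1,\dots,6$ | $h$th block of $n$ coordinates of $A_p$ | $V_h\subset B_c$ of Lemma 3 | $w_1$ | row |
| $7$ | $U_7\subset A_c$ of Lemma 3 | $B_q$ | $w_1$ | column |
| $8$ | $A_p$ | $\mathbb R^{5n}\oplus B_q$ | $w_2$ | row |
| $9$ | $\mathbb R^{5n}\subset A_c$ | $B_q$ | $w_2$ | column |

Comparing blocks gives

$$
\text{the sum of }\mathcal D(P,Q)\text{ lies in }\Omega_0+\mathcal H\iff(P,Q)\text{ is a padded solution of (3)}. \tag{7}
$$

The space $\mathcal H$ does not have the form (4), so we replace each block by three pencils. For each $h$, introduce new basis vectors $s_h,t_h$. Together with $w_1,w_2$, these span a space $C$ of dimension 20. For a block of row type:

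- put $\Pi(U_h;z_h,s_h)$ and $\Pi(U_h^+;s_h,t_h)$ in the family $\{a_i\otimes c_i\}$;
- put $\Pi(V_h;s_h,t_h)$ in the family $\{b_j\otimes c_j\}$.

For a block of column type, exchange the roles of $U_h$ and $V_h$ and of the two families.

Every pencil uses its own new copy, and all the numbers $\lambda$ in the construction are distinct. Let $A_0$ and $B_0$ be the direct sums of $\bar A$ and $\bar B$ with their respective new copies. Define $\mathcal M$ by (4).

**Lemma 7.** These data satisfy (a), (b) and (c) of Lemma 5, the lists being $\mathcal D(P,Q)$ for the $S_n$ solutions of (3).

**Proof.** *Condition (a).* The three pencils of a row-type block contribute to $\mathcal M$ the tensors

$$
Y\otimes z_h+(\Lambda Y+Y'+Y'')\otimes s_h+(\Lambda'Y'+\Lambda''Y'')\otimes t_h , \tag{8}
$$

where
$$Y\in U_h^+\otimes B_0,\qquad Y'\in U_h^{++}\otimes B_0,\qquad Y''\in A_0\otimes V_h^+ .$$
The pencil operators $\Lambda,\Lambda'$ act on the first factor, and $\Lambda''$ acts on the second. No other block involves $s_h$ or $t_h$.

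Suppose the $s_h$ and $t_h$ slices of (8) vanish. Reducing the second factor modulo $V_h^+$ gives $Y'\equiv0$ and then $Y\equiv0$. So $Y\in U_h^+\otimes V_h^+$ and $Y'\in U_h^{++}\otimes V_h^+$, and the two equations become
$$Y''=-\Lambda Y-Y',\qquad(\Lambda'-\Lambda'')Y'=\Lambda''\Lambda Y .$$
The operator $\Lambda'-\Lambda''$ on $U_h^{++}\otimes V_h^+$ is invertible, because the two spectra are disjoint. Thus each $Y\in U_h^+\otimes V_h^+$ arises from exactly one pair $(Y',Y'')$.

Column-type blocks are symmetric. Hence
$$\mathcal M\cap(A_0\otimes B_0\otimes\bar C)=\sum_hU_h^+\otimes V_h^+\otimes z_h .$$
Now
$$U_h^+\otimes V_h^+=(U_h\otimes V_h)\oplus(U'_h\otimes V_h^+)\oplus(U_h\otimes V'_h),$$
and the last two pieces occupy coordinates used by no other summand. So the sum over $h$ is direct, and

$$
\mathcal M\cap(\bar A\otimes\bar B\otimes\bar C)=\mathcal H . \tag{9}
$$

If the contributions of all nine blocks sum to zero, then every $Y$ is zero, and so are $Y'$ and $Y''$. This proves (a).

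*Condition (b).* By (7) and (9), the stated lists have sums in $\Omega_0+\mathcal M$. Conversely, let $r$ terms $\alpha_d\otimes\beta_d\otimes\gamma_d$ over $R$ have their sum in $\Omega_0+\mathcal M$.

The coordinate projection onto $A_c\otimes B_c\otimes\bar C$ kills $\mathcal M$. This is because $U_h^+$ has no $A_c$ component for row types, and $V_h^+$ has no $B_c$ component for column types. Let $\mathbf A$ and $\mathbf B$ be the square matrices whose columns are the projected $\alpha_d$ and $\beta_d$. Let $G_k$ be the diagonal matrix of the $w_k$-coordinates of the $\gamma_d$. Then
$$\mathbf AG_1\mathbf B^{\mathsf T}=I,\qquad\mathbf AG_2\mathbf B^{\mathsf T}=\Delta .$$

All these matrices are invertible, and $\Delta\mathbf A=\mathbf AG_2G_1^{-1}$. Each column of $\mathbf A$ is thus a unimodular eigenvector of $\Delta$. The diagonal entries of $\Delta$ differ by units, so that column is a unit multiple of a coordinate vector. After reordering and rescaling, the projections of $\alpha_d,\beta_d,\gamma_d$ are $e_d,\ e_d,\ w_1+dw_2$.

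The slice of the sum at the $d$th coordinate of $A_c$ is now $\beta_d\otimes\gamma_d$. Reading its $w_k$ part in $\Omega_0+\mathcal M$ gives
$$\beta_d\in\bar B\oplus\bigoplus_{h:\,z_h=w_k}V'_h\qquad(k=1,2).$$
These two spaces intersect in $\bar B$, so $\beta_d\in\bar B$. Symmetrically, $\alpha_d\in\bar A$.

Take $h$ of row type, and let $\xi,\xi'$ be the $s_h$- and $t_h$-coordinates of $\gamma_d$. In the same slice, (8) gives
$$\xi\beta_d=y,\qquad\xi'\beta_d=\Lambda''y ,$$
where $y\in V_h^+$ is the corresponding row of $Y''$. Both $y$ and $\Lambda''y$ lie in $\bar B\cap V_h^+=V_h$. Since $\Lambda''$ maps $V_h$ injectively into $V'_h$, we get $y=0$. As $\beta_d$ is unimodular, $\xi=\xi'=0$. For column types, use the slice at the $d$th coordinate of $B_c$ instead.

The list is therefore $\mathcal D(P,Q)$ for some $P,Q$ over $R$. By (9) and (7), the pair solves (3). Lemma 3 now gives (b).

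*Condition (c).* The $a_d$ are independent, as are the $b_d$, because they project to the $e_d$. The vectors $w_1+dw_2$ are pairwise nonparallel. So $\{a_d\otimes c_d\}$ and $\{b_d\otimes c_d\}$ are rigid.

Add the pencils to each family one at a time, taking a pencil in $(z_h,s_h)$ before the one in $(s_h,t_h)$. At each step the vector $y$ of Lemma 6 is a basis vector of $C$, while every second factor already present has two nonzero coordinates. The vector $z$ has not yet appeared in that family. So Lemma 6 applies at every step. $\square$

**Proof of Theorem 2.** Take $r=L-162n\ge5n$. A row-type block contributes $6\dim U_h$ indices to $\mathcal I$ and $2\dim V_h$ to $\mathcal J$. A column-type block contributes $2\dim U_h$ and $6\dim V_h$, respectively. Following the rows of the table,

$$
|\mathcal I|=(36+4+36+10)n=86n,\qquad|\mathcal J|=(24+18+16+18)n=76n .
$$

Similarly, $\dim A_0=r+49n$ and $\dim B_0=r+41n$. Lemmas 5 and 7 give a real tensor $\Omega$ of format
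$$(r+125n)\times(r+127n)\times20 .$$
It has rank $r+162n=L$, and exactly $S_n$ decompositions of length $L$, all real and regular.

It remains to turn these into probability models. We choose linear functionals $\ell_A,\ell_B,\ell_C$ whose product is positive on every term of every $\mathcal D^*$.

On $A_0$, $B_0$ and $C$, start with the sum of the $A_c$-coordinates, the sum of the $B_c$-coordinates, and the $w_1$-coordinate. These equal one on all the vectors $a_d,b_d,c_d$. Perturb them slightly so that they are also nonzero on all $a_i,b_j,c_i,c_j$.

Next give $\ell_B(f_i)$ the sign of $\ell_A(a_i)\ell_C(c_i)$, and give $\ell_A(f_j)$ the sign of $\ell_B(b_j)\ell_C(c_j)$. Only finitely many vectors $y_i,x_j$ occur, so sufficiently large absolute values make every product positive. Positivity is an open condition, and distinct terms define distinct trilinear forms. After a further generic perturbation, distinct terms also receive distinct products.

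Write every term as $\pi\,a\otimes b\otimes c$, with $\pi>0$ and $\ell_A(a)=\ell_B(b)=\ell_C(c)=1$. The finitely many vectors $a$ lie in the interior of some simplex in the hyperplane $\ell_A=1$. In the basis formed by the vertices of that simplex, they are positive probability vectors. Choose bases of $B$ and $C$ in the same way, and divide $\Omega$ by the sum of its entries to obtain $p$.

Changes of basis preserve rank, the number of decompositions, and regularity. This proves (i)–(iii). Different solutions have different sets of terms, and distinct terms have distinct weights, which proves (iv). The growth estimate is Lemma 4. $\square$

**Corollary 1.** The bounds (1) hold for every $K\ge3$.

**Proof.** For $K=3$, use Theorems 1 and 2 and $\kappa/167^2>2.3\times10^{-5}$.

For larger $K$, append tests with the same distribution $v=(\frac12,\frac12)$ in every class. Each appended test changes the tangent space $\mathcal T_d$ at a term $\tau_d$ into
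$$(\mathcal T_d\otimes v)\oplus\mathbb R\,\tau_d\otimes(1,-1).$$
These spaces remain independent, so all $S_n$ solutions remain regular. $\square$

The saving in the construction comes from (8). Three pencils, costing a number of classes proportional to $\dim U_h+\dim V_h$, leave all $\dim U_h\cdot\dim V_h$ entries of a block free. The entries outside the free blocks impose $18n^2$ bilinear equations on the $18n^2$ unknowns of $P$ and $Q$.

In statistical terms, the expected log-likelihood under $p$ has exactly $L!\,S_n$ global maximizers. All are interior and have nonsingular Fisher information. The Jacobian check therefore passes whichever solution is examined.

### 4.3 Models with Covariates

Wang and Zhou [1] stress that covariates can restore local identifiability, citing the design of Hui and Walter [20]. In this design, two tests are applied in several populations, and only the prevalences depend on the population $Z$:

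$$
P(T_1,T_2\mid Z=z)=\sum_{d=1}^L\pi_d(z)\,g_{1d}\otimes g_{2d}. \tag{10}
$$

We take all probabilities positive and the prevalences otherwise unrestricted. This is model (6) of [1] with polytomous logit links and population indicators as covariates.

**Corollary 2.** With any finite number of populations, model (10) has at most $(2L)^L9^{L^2}$ regular solutions. With 20 populations and $L\ge167$, there are conditional distributions that require $L$ classes and have exactly $S_{\lfloor L/167\rfloor}$ solutions, all regular.

**Proof.** Adjoin a positive distribution $\mu$ of $Z$ as a further parameter, and regard $Z$ as a third test. The relation $\pi_dg_{3d}(z)=\mu(z)\pi_d(z)$ is a diffeomorphism between the two positive parameter spaces. So is the passage from a joint distribution to its conditional distributions and its $Z$-margin.

In these coordinates, $F$ is the product of the map (10) and the identity on $\mu$. Solutions and their regularity therefore correspond, and Theorems 1 and 2 apply. The proof of Theorem 1 also covers a single population, where the third factor is constant. $\square$

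With two populations the situation is different: a regular solution is unique, by the following standard argument. Let $L\ge2$, and let $n_k\le L$ be the dimension of the span of the $g_{kd}$. Independence of the tangent spaces within these spans gives $L(n_1+n_2)\le2n_1n_2$, which forces $n_1=n_2=L$.

The $g_{3d}$ are distinct, since $g_{3d}=g_{3e}$ would put $g_{1d}\otimes g_{2e}\otimes g_{3d}$ in two tangent spaces. The three Kruskal ranks are thus $L$, $L$ and $2$. Their sum is $2L+2$, so Kruskal's theorem [6] gives uniqueness.

## 5 Summary

For a fixed number $K\ge3$ of categorical tests, at most $\exp(O(L^2))$ solutions of an $L$-class model can pass the Jacobian check. This order is attained, even when $L$ is minimal and every solution is interior and passes the check. The same holds for two tests in 20 populations, whereas with two populations the check implies uniqueness.

These are worst-case statements about the order of growth. The constants in (1) are far apart, and our lower bound exceeds the earlier $\exp(\Theta(L^{3/2}))$ count only for very large $L$. Two of our tests have order $L$ categories. For fixed $K$, the Bézout estimate in Section 3 shows that the total number of categories must be at least of this order.

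Three questions remain open. Our distributions are special, and we do not know whether $\exp(\Omega(L^2))$ regular solutions can occur on an open set of distributions. The smallest number of populations allowing this growth lies between 3 and 20. Finally, when $K$ grows with $L$, the exponents in (1) differ by a factor of order up to $\log L$.
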